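# Competitive Agnostic Active Learning Needs Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price and Zhou gave an efficient agnostic active learner that uses $O(\log|H|)$ times as many labels as the best learner for the given class $H$ and marginal distribution. The comparison has slack: the best learner must be more accurate, and tolerate more noise, by constant factors. They also showed that a logarithmic overhead is NP-hard to avoid.

We show that, without the slack in accuracy, the overhead is polynomial. It is PSPACE-hard to approximate the optimal label complexity of proper learning within a factor $|H|^{\Omega(1)}$. If quantified Boolean formulas require time $2^{n^{\Omega(1)}}$, then every efficient learner needs $\Omega(1/\varepsilon)$ labels, nearly the passive rate, on some instances where $\mathrm{polylog}(1/\varepsilon)$ suffice.

Conversely, any constant slack in accuracy is enough, and none is needed in the noise rate. Losing a factor $1+\gamma$ in error restores the $O(\log|H|)$ overhead at an additive cost of $\mathrm{poly}(1/\gamma)$ labels, and a polynomial cost is necessary.

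## 1 Introduction

An active learner pays only for the labels it requests. The savings depend on the problem. Thresholds on a line can be learned from $O(\log\frac1\varepsilon)$ labels, while other classes need about as many as passive learning. One would like a single efficient algorithm that finds the savings whenever they exist.

We use the model of Price and Zhou [PZ23]. The learner is given a distribution $\mathcal D_X$ on a finite set $X$ and the truth table of a class $H\subseteq\{0,1\}^X$. An unknown distribution $\mathcal D$ on $X\times\{0,1\}$ has marginal $\mathcal D_X$, and $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$. Each query to $x$ returns an independent label from $\mathcal D(\cdot\mid x)$.

A learner *solves* $(H,\mathcal D_X,\eta,\varepsilon,\delta)$ with $m$ queries if the following holds whenever some hypothesis has error at most $\eta$: with probability at least $1-\delta$, it makes at most $m$ queries and returns $\hat h\in H$ with $\mathrm{err}(\hat h)\le\eta+\varepsilon$. Let $m^*(\eta,\varepsilon,\delta)$ be the least $m$ achieved by any learner. A randomized learner is *efficient* if its running time is polynomial in the size of the instance and in its query bound.

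For $\varepsilon\ge c_1\eta$, Price and Zhou give an efficient learner using

$$O\Big(\big(m^*(c_2\eta,\;c_3\varepsilon,\;\tfrac1{100})+\log\tfrac1\delta\big)\log\tfrac{|H|}{\delta}\Big)\tag{1}$$

queries. Their proof allows $c_2=300$ and $c_3=1/30$, and a covering number can replace $|H|$. They also prove that approximating $m^*$ within $c\log|H|$ is NP-hard for some $c>0$.

The two bounds appear to match, but they use different benchmarks. The algorithm competes with the optimum of a harder problem than the one it solves. For noiseless identification no such allowance is needed [Das04]. Can an agnostic learner also compete with the optimum for its own problem?

**Our Results.** It cannot, even if the benchmark must tolerate every noise rate. Write
$$\overline m(\varepsilon,\delta)=\max_\eta\, m^*(\eta,\varepsilon,\delta).$$
All our lower bounds hold for uniform $\mathcal D_X$ and $\varepsilon=c_1\eta$, for any fixed rational $c_1>0$.

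**Theorem 1.1 (Lower Bound).** *There is a constant $c>0$ such that it is PSPACE-hard to approximate $m^*(\eta,\varepsilon,\frac1{100})$ within a factor $|H|^c$. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no efficient learner solves every instance with $\delta=\frac1{100}$ using*
$$\mathrm{poly}\big(\overline m(\varepsilon,\tfrac1{100})\big)\cdot|H|^c$$
*queries.*

Under this assumption, (1) fails at $c_3=1$ for every $c_1$ and $c_2$. For inverse polynomial $\delta$, we determine the loss in terms of $\varepsilon$.

**Theorem 1.2 (Comparison with Passive Learning).** *Unless $\mathrm{PSPACE}=\mathrm{BPP}$, there is no constant $a<1$ for which an efficient learner solves every instance using*
$$\mathrm{poly}\big(\overline m(\varepsilon,\delta),\log\tfrac{|H|}\delta\big)\cdot\varepsilon^{-a}$$
*queries.*

*Suppose further that deciding quantified Boolean formulas (QBFs) of length $n$ requires randomized time $2^{n^{\Omega(1)}}$. Then every efficient learner fails to solve, with $\frac1{10\varepsilon}$ queries, infinitely many instances satisfying*
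$$|H|,\ 1/\delta\le\mathrm{poly}(1/\varepsilon)\qquad\text{and}\qquad \overline m(\varepsilon,\delta)\le\mathrm{polylog}(1/\varepsilon).$$

Empirical risk minimization solves these instances with $O(\frac1\varepsilon\log\frac1\varepsilon)$ random labels. Choosing the queries therefore gives an exponential improvement in principle, but at most a logarithmic factor to an efficient learner.

**Extension.** The lower bound persists when the learner may exceed the target error by an inverse polynomial factor. Any constant factor removes it.

**Theorem 1.3 (The Price of Slack).** *For all $\eta\ge0$, $\varepsilon>0$ and $\gamma,\delta\in(0,\frac12]$, an efficient learner attains error $(1+\gamma)(\eta+\varepsilon)$ with probability $1-\delta$ using*
$$O\Big(\big(1+m^*(\eta,\varepsilon,\tfrac1{100})\big)\log\tfrac{|H|}\delta+\gamma^{-3}\log^2\tfrac1{\gamma\delta}\Big)$$
*queries. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no efficient learner attains this error with probability $\frac{99}{100}$ using $\mathrm{poly}(\overline m(\varepsilon,\frac1{100}))\cdot(|H|/\gamma)^c$ queries.*

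Applying the algorithm with accuracy $c_3\varepsilon$ and a small constant $\gamma$ gives (1) for every $c_1>0$, $c_2\ge1$ and $0<c_3<1$. So, assuming $\mathrm{PSPACE}\ne\mathrm{BPP}$, for any $c_1>0$ and $c_2\ge1$ **the bound (1) is efficiently achievable if and only if $c_3<1$.**

### 1.1 Related Work

Constructing an optimal identification tree is NP-hard [HR76], and logarithmic hardness of approximation is known for several versions [LN04, CPR+11, PZ23]. These reductions are in effect noiseless, so greedy splitting [Das04, LLM20] limits them to a logarithmic gap. We know of no earlier superlogarithmic hardness for the model above. Polynomial hardness is known when tests have precedence constraints, under a planted dense subgraph conjecture [SD26].

Hardness of proper learning usually comes from the difficulty of fitting a hypothesis to data [PV88]. Here $H$ is listed explicitly and fitting is trivial. Dughmi and Pour [DP26] prove a different barrier to instance optimality, for passive learners that access $H$ through an oracle. The polynomially competitive algorithm for active logistic regression in [ZPN25] also uses constant slack in accuracy.

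**Finding a falsified clause.** Our reduction passes through this search problem [LNNW95]. Its deterministic query complexity is PSPACE-hard to compute up to an additive constant [CLNV15]. Atserias and Müller [AM20] obtain large NP-hard gaps for resolution, using formulas in which a witness guides a walk along pointers. We also use such a walk, but need a lower bound against *randomized* algorithms on a samplable distribution.

Our formulas combine interactive proofs [LFKN92, Sha92] with several cryptographic ideas: hashing a transcript to obtain challenges [FS86], the union bound for rewinding provers [BCS16], the Benaloh–Rudich secret sharing scheme for connectivity (see [Bei11]), and repeated refreshing of shares [ISW03]. No cryptographic assumption is used.

**Exploration by optimization.** Our algorithm uses the method of [LS20, FRSS22]. Chen and Rakhlin [CR25] showed that it can pay only the logarithm of the number of convex sets of models, and gave minimax bounds for metric losses. We add a convex surrogate for success and a selection stage, which give polynomial time and the factor $1+\gamma$.

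**Future Work.** The exponent $c$ is small, and we do not know the best exponent of $|H|$ or of $1/\gamma$. Our lower bounds also rely on two requirements of the model. The output must lie in $H$: on our instances the zero function is accurate but is not a hypothesis. The learner must also meet the benchmark's failure probability. We leave open whether improper output, or a larger constant failure probability, can replace slack in accuracy.

## 2 Construction Overview

**Realizable setting.** In noiseless identification, the labels form one of $|H|$ known strings. If a cheap strategy exists, a few queries can halve the number of candidates. Noise removes this limit, because a region of small mass can carry any of exponentially many labelings. We want those labels to matter.

**Using noise: initial attempt.** Let $\mathcal D_X$ be uniform and $\varepsilon=(E+\frac12)/|X|$. A hypothesis $h$ that differs from the best hypothesis $g$ on at most $E$ points is always acceptable. If they differ on $E+1$ points, then $h$ is acceptable as soon as it is correct on one of them. A single label can thus certify $h$ against $g$.

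Given a CNF formula, let the noise encode an assignment. Create an *answer* $h_C$ for each clause $C$, and a *rival* at distance $E+1$ for each of its literals. Arrange that a false literal certifies $h_C$ against the corresponding rival. Then $h_C$ is safe if $C$ is falsified.

**Using noise: the challenge.** The answer $h_C$ must be closer to the other rivals than to its own. The points that create this difference can themselves be queried, which could certify $h_C$ without examining the formula. We prevent this by making $K$ copies of every rival, each with its own such points. A learner making far fewer than $K$ queries rules out few copies.

A random answer is still acceptable with high probability, since it is vulnerable to only a small fraction of rivals. To handle constant $\delta$, we give the hypotheses colors, and make a $\sigma$ fraction of color pairs fail regardless of the assignment.

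Call a distribution $\nu$ on assignments *$L$-hard* for a formula if every assignment in its support satisfies some clause, and no algorithm reading $L$ variables of $\alpha\sim\nu$ names a falsified clause with probability above $\frac12$. We assume that clauses are nonempty and do not repeat a variable.

**Lemma 2.1 (Embedding).** *Let $\Psi$ be a CNF with $M$ literal occurrences. Let $K,P\ge1$ and $0\le s<P$ be integers, and put $\sigma=s/P$. In time $\mathrm{poly}(M,K,P)$ one can construct $X$, $H$ and $\varepsilon\in[\frac1{2K+2},\frac1{K+1}]$ with the following properties under the uniform marginal.*

1. *If a decision tree of depth $d$ finds a falsified clause on every assignment, then $\overline m(\varepsilon,\sigma+\delta')=O(d\log(d/\delta'))$ for all $\delta'\in(0,\frac12]$.*
2. *Let $\eta\in[\varepsilon^2,\frac12]$. An efficient randomized map takes any assignment $\alpha$ satisfying some clause to a distribution $\mathcal D$ under which some hypothesis has error $\eta$. If $\alpha$ is drawn from an $L$-hard distribution, every learner making $L$ queries has error at least $\eta+\varepsilon+\frac1{2|X|}$ with probability at least*
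$$\Big(1-\frac{L+1}K\Big)\Big(\sigma+\frac{1-\sigma}{2M}\Big).\tag{2}$$

**Hard formulas.** It remains to build formulas for which the cost of finding a falsified clause is hard to estimate.

**Lemma 2.2 (Hidden Clause).** *Given a QBF $\varphi$ of length $n$ and an integer $L\ge n\ge2$, one can construct in time $L^{O(1)}$ a CNF $\Psi$ and a sampler for a distribution $\nu$, supported on assignments satisfying some clause, such that:*

1. *If $\varphi$ is true, a decision tree of depth $\mathrm{poly}(n,\log L)$ finds a falsified clause on every assignment.*
2. *If $\varphi$ is false, $\nu$ is $L$-hard for $\Psi$.*

Part of the assignment specifies a graph, in which finding a path from source to sink amounts to proving $\varphi$ interactively. The rest assigns bits to $10L$ successive copies of the graph, subject to parity constraints. Given a path, binary search over the copies locates a violation. Without a path, the position of the violation is independent of what has been read, apart from the positions probed directly. Appendix A proves the lemma and derives the lower bounds.

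**Remark 1.** Preprocessing does not help. Suppose every instance had a learner meeting the query bound of Theorem 1.1 and implemented by a polynomial-size circuit, however hard that circuit is to find. Then $\mathrm{PSPACE}=\mathrm{MA}$; see Appendix A.4.

**Remark 2.** With slack $\gamma$, we can replace the indicator of an acceptable output by a convex function of the label distribution. Averaging over noise patterns then only helps the adversary, so the learner needs just one weight per hypothesis. This is the basis of the algorithm in Appendix B.

## 3 Proof of Lemma 2.1

Let $Z$ be the set of variables occurring in $\Psi$, and let $k=|Z|$. For a clause $C$, let $f_C\in\{0,1\}^Z$ falsify every literal of $C$ and be zero elsewhere. Colors are elements of $\mathbb Z_P$, and $a$ *clashes* with $b$ if $a-b\in\{1,\dots,s\}$.

**The domain.** Put $A=2k+2k|\Psi|PK$, where $|\Psi|$ counts clauses. The domain consists of:

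- the points of $Z$, and a *twin* of each;
- a *hedge block* $B_{C,b,j}$ of $2k$ points for every clause $C$, color $b$ and $j\in[K]$;
- a *needle block* $N_j$ of $A$ points for every $j\in[K]$;
- $(K+1)A$ *filler* points.

Thus $|X|=2(K+1)A$.

**The hypotheses.** Every value not specified below is zero.

- The *rival* $g_{C,z,b,j}$, for $z$ a variable of $C$, equals $f_C$ on the twins. On $Z$ it equals $f_C$ with the bit at $z$ flipped. It is one on $B_{C,b,j}\cup N_j$.
- The *answer* $h_{C,a}$ equals $f_C$ both on $Z$ and on the twins. If $a$ clashes with $b$, it is zero on $B_{C',b,j}$. Otherwise it is one on the first $k$ points of that block when $C'=C$, and on all $2k$ points when $C'\ne C$.

All answers have the same number $\Lambda$ of ones in the hedge blocks, and $\Lambda+2k\le A$. Set
$$E=A+\Lambda,\qquad \varepsilon=(E+\tfrac12)/|X|.$$
Since $A\le E+\frac12\le2A$, the value of $\varepsilon$ is in the stated range.

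On the hedge and needle blocks together, the number of disagreements between $h_{C,a}$ and $g_{C',z,b,j}$ is
$$\begin{cases}E+2k&\text{if $a$ clashes with $b$,}\\ E&\text{if there is no clash and }C'=C,\\ E-2k&\text{if there is no clash and }C'\ne C.\end{cases}\tag{3}$$
Any two answers disagree on at most $2\Lambda+2k\le E$ points of $X$.

**Part 1.** Fix any $\mathcal D$ and a hypothesis $h^*$ of least error. Simulate the decision tree, answering its query to $z$ by the majority of $\lceil8\ln(d/\delta')\rceil$ labels of the point $z$. When the tree returns $C$, output $h_{C,a}$ for a uniform color $a$.

By Hoeffding's inequality, with probability at least $1-\delta'$ every value given to the tree has conditional probability at least $\frac14$ at its point. The tree is correct on all assignments, so it has read every variable of $C$ and received its falsifying value. Hence
$$\Pr[y=f_C(z)\mid x=z]\ge\tfrac14\qquad\text{for every variable $z$ of $C$.}\tag{4}$$
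If $h^*$ is a rival, $a$ clashes with its color with probability $\sigma$. Assume (4) holds and there is no clash.

If $h^*$ is an answer, or a rival for another clause, it disagrees with $h_{C,a}$ on at most $E$ points. Otherwise $h^*=g_{C,z,b,j}$, and the two disagree on $z$ and on exactly $E$ other points. By (4), the point $z$ contributes at most $(\frac34-\frac14)/|X|$ to their difference in error. In every case $\mathrm{err}(h_{C,a})\le\mathrm{err}(h^*)+\varepsilon$.

**Part 2.** Given $\alpha$, choose $(C,z)$ uniformly among the literal occurrences that $\alpha$ satisfies. Choose $b$ and $j$ uniformly and independently, and let $g=g_{C,z,b,j}$.

Label $Z$ by $\alpha$, the twins by $1-\alpha$, and the hedge and needle blocks by $g$. Each filler point has label one with probability $2(\eta-\frac{k-1}{|X|})$. This lies in $[0,1]$, because $\eta\le\frac12$ and
$$\eta|X|\ge\varepsilon^2|X|\ge\frac A{2K+2}\ge k.$$

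Every answer makes exactly one mistake on each pair consisting of a variable and its twin. So does $g$, except that it makes none on the pair of $z$, since $\alpha(z)\ne f_C(z)$. Thus $g$ makes $k-1$ mistakes outside the filler, and $\mathrm{err}(g)=\eta$.

The following outputs make at least $E+k$ mistakes outside the filler:

- an answer $h_{C',a}$ with $C'=C$ or with $a$ clashing with $b$, by (3);
- a rival whose needle index is not $j$, since it makes at least $2A$ mistakes.

Each of these has error at least $\eta+(E+1)/|X|=\eta+\varepsilon+\frac1{2|X|}$.

Consider the *blank run*, in which all hedge and needle queries are answered by zero. Couple it to the real run using the same coins and filler labels. Given $\alpha$, it is independent of $(C,z,b,j)$. It can be simulated by reading $L$ variables of $\alpha$, so it outputs an answer for a falsified clause with probability at most $\frac12$.

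Let $F$ be the event that the blank run outputs a rival, or an answer $h_{C',a}$ with $C'=C$ or with $a$ clashing with $b$. Condition on $\alpha$ and the blank run. The probability of $F$ is always at least $\sigma$. Unless the output is an answer for a falsified clause, it is at least $\sigma+(1-\sigma)/M$. Therefore
$$\Pr[F]\ge\sigma+\frac{1-\sigma}{2M}.$$

The queries and output of the blank run involve at most $L+1$ indices in $[K]$. The index $j$ is independent of everything that determines this run and $F$. If $j$ avoids those indices, the real run equals the blank run, and on $F$ its output is one of those listed above. This proves (2). ∎

## 4 Conclusion

The logarithmic competitive ratio for proper agnostic active learning depends on a loss in accuracy. That loss can be any constant factor, with no slack in the noise rate. Without it, approximating the optimum within a polynomial factor is PSPACE-hard, and efficient learners can lose nearly all the benefit of choosing their queries.

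## A Query Complexity Lower Bound

### A.1 Notation

We use the public-coin protocol for QBF with perfect completeness, repeated in parallel. The prover's last message includes the auxiliary variables needed to write the verifier's decision as a CNF.

**Theorem A.1 ([LFKN92, Sha92]).** *There is a polynomial $r=r(n)$ with the following property. Given a QBF $\varphi$ of length $n$ and an integer $\kappa$, one can compute in time $\mathrm{poly}(n,\kappa)$ a length $w$ and a CNF $V$ on $(2r+1)w$ bits. A prover and a verifier alternately write strings*
$$a_1,\rho_1,\dots,a_r,\rho_r,a_{r+1}\in\{0,1\}^w,$$
*where the $\rho_i$ are independent and uniform. If $\varphi$ is true, some prover satisfies $V$ for every choice of the $\rho_i$. If $\varphi$ is false, every prover satisfies $V$ with probability at most $2^{-\kappa}$.*

Take $\kappa=\lceil r\log_2L\rceil+7$. We may assume that $V$ has $|V|\ge1$ clauses, all nonempty. Divide a transcript into $\ell=(r+1)w+r$ *steps*, one for each prover bit and one for each verifier string. Let $W$ be the least power of two that is at least $600L^2$.

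There are $\ell+1$ layers of *nodes*. Layer $0$ contains only the root, and every other layer contains $W$ nodes. The nodes of layer $\ell$ are *leaves*. A *table* gives each node in layer $i<\ell$ a *record*, which describes its arcs into layer $i+1$:

- If step $i+1$ is a prover step, there are two arcs, labeled $0$ and $1$. The record lists their heads.
- If it is a verifier step, there is one arc. The record lists its head and its label in $\{0,1\}^w$.

Every bit string of the right length is a table. The labels along a directed path from the root to a leaf spell a transcript.

### A.2 Hiding a Path

Define an undirected multigraph $\Gamma$ with terminals $\mathsf{src}$ and $\mathsf{snk}$. For each leaf $u$, create junctions
$$J_{u,0}=\mathsf{src},\quad J_{u,1},\ \dots,\quad J_{u,|V|}=\mathsf{snk}.$$
For each leaf $u$, each $i\in[|V|]$ and each literal $\omega$ of the $i$th clause of $V$, add a fresh copy of all the nodes. Identify its root with $J_{u,i-1}$ and its leaf $u$ with $J_{u,i}$.

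In this copy, add an edge $\{v,v'\}$ for every arc of a node $v$ and every possible head $v'$ of that arc. The edge is *owned* by the original node $v$. It is *open* if the table makes $v'$ the head and the arc's label does not falsify $\omega$. Delete the edges that can never be open.

The graph has size $L^{O(1)}$ and does not depend on the table. The condition that an edge is open is a conjunction of literals over its owner's record. A set of records *connects* if the open edges owned by their nodes join $\mathsf{src}$ to $\mathsf{snk}$.

**Lemma A.2.** *If $\varphi$ is true, then for every table one can find a simple open path from $\mathsf{src}$ to $\mathsf{snk}$, of length $|V|\ell$, by reading $\ell$ records. If $\varphi$ is false and the table is uniform, any $L$ adaptively read records connect with probability at most $1/50$.*

*Proof.* Suppose $\varphi$ is true. Walk from the root, following the winning prover and taking the verifier's strings from the records. The walk ends at a leaf $u$ and spells a transcript satisfying $V$. For each clause, choose a true literal. The corresponding copies of the walk are open, and together they form the required path through $J_{u,0},\dots,J_{u,|V|}$.

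Now suppose $\varphi$ is false, and assume no record is read twice. A *collision* occurs when a newly revealed head has already been read or has already appeared as a head. At most $2L$ heads are revealed. Each is uniform in its layer and must avoid at most $3L$ nodes. So a collision has probability at most $6L^2/W\le1/100$.

Without a collision, every node has at most one revealed incoming arc. The revealed arcs therefore form a forest, and the component of the root is a tree directed away from it. Moreover, the records along any path in this tree were read in order.

If the records connect, a simple connecting path passes through all the junctions of some leaf $u$. Between consecutive junctions it stays in one copy, so it follows the unique revealed path from the root to $u$. The transcript of that path makes a literal of every clause true, and so satisfies $V$.

Fix $t_1<\dots<t_r\le L$. Consider the event that there is no collision and some such path has its verifier records read at times $t_1,\dots,t_r$. A prover can simulate the reading algorithm, sampling the records as they are needed. At time $t_i$, it checks that the node being read is the $i$th verifier node on a revealed path from the root, and gives up otherwise. It sends the string $a_i$ from that path and uses the verifier's reply as the node's label. At the end it chooses $a_{r+1}$ to satisfy $V$ if possible.

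The simulated records are uniform, and this prover wins whenever the event occurs. The event therefore has probability at most $2^{-\kappa}$. A union bound over the times gives $L^r2^{-\kappa}\le1/100$. ∎

### A.3 Hiding a Clause

*Proof of Lemma 2.2.* Put $T=10L$. All sums of bits are modulo two. The variables of $\Psi$ are:

- the bits of the table;
- a bit $Y_t(e)$ for each edge $e$ of $\Gamma$ and $0<t<T$;
- a bit $F_t(v)$ for each vertex $v\ne\mathsf{src}$ and $1\le t\le T$.

Define the constants $F_t(\mathsf{src})=0$, $Y_0(e)=0$ and $Y_T(e)=\mathbf 1[\mathsf{snk}\in e]$. For every $t\in[T]$, impose
$$e=\{v,v'\}\text{ is open}\ \Longrightarrow\ Y_{t-1}(e)+Y_t(e)=F_t(v)+F_t(v')\tag{5}$$
for every edge $e$, and
$$F_t(\mathsf{snk})=0.\tag{6}$$
Each constraint is expressed by at most eight clauses, so $\Psi$ has size $L^{O(1)}$.

**True formulas.** Find an open path $\Pi$ using Lemma A.2, and let $\Sigma_t=\sum_{e\in\Pi}Y_t(e)$. Since $\Sigma_0=0$ and $\Sigma_T=1$, binary search finds $t$ with $\Sigma_{t-1}\ne\Sigma_t$. Read $F_t$ along $\Pi$.

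If (5) holds on every edge of $\Pi$, summing gives $F_t(\mathsf{snk})=1$, which violates (6). Either way we have found a falsified clause. The number of bits read is
$$O\big(\ell(w+\log W)+|V|\ell\log T\big)=\mathrm{poly}(n,\log L).$$

**The distribution.** Choose a uniform table and a uniform $\theta\in[T]$. Define functions $\Phi_t$ from vertices to bits. Let $\Phi_0=0$, and let $\Phi_T$ be the indicator of $\mathsf{snk}$. For $0<t<T$, set
$$\Phi_t(\mathsf{src})=0,\qquad\Phi_t(\mathsf{snk})=\mathbf 1[t\ge\theta],$$
and choose the other values independently and uniformly.

Put $F_t=\Phi_{t-1}+\Phi_t$. For $0<t<T$, put $Y_t(e)=\Phi_t(v)+\Phi_t(v')$ if $e=\{v,v'\}$ is open, and $Y_t(e)=0$ otherwise. This defines $\nu$. The only falsified clause is (6) at $t=\theta$.

**False formulas.** It suffices to consider a deterministic algorithm making $L$ queries. When it reads a table bit, reveal the whole record. When it reads $Y_t(e)$, also reveal the record of the owner of $e$. This process can be simulated by reading $L$ records of a uniform table. By Lemma A.2, the revealed records connect with probability at most $1/50$.

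Say that the algorithm *probes* $t$ when it reads some $F_t(v)$ or outputs clause (6) for $t$. To succeed, it must probe $\theta$.

Fix a partial history whose records do not connect. Let $S$ be the component of $\mathsf{snk}$ under the open edges owned by the revealed nodes, so that $\mathsf{src}\notin S$. We claim that the history has the same likelihood for every value of $\theta$ that it has not probed.

Take two such values $\theta<\theta'$, and add $\mathbf 1_S$ to $\Phi_t$ for all $\theta\le t<\theta'$. This is a measure-preserving bijection from the outcomes with value $\theta$ to those with value $\theta'$. It changes $F_t$ only at the unprobed times $\theta$ and $\theta'$. It changes no observed $Y_t(e)$, because every observed open edge has both ends in $S$ or neither. The table is unchanged. This proves the claim.

At least $T-L$ values are unprobed. Given the history, the next action is therefore the first to probe $\theta$ with probability at most $1/(T-L)$. Summing over the $L$ queries and the output, the success probability is at most
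$$\frac1{50}+\frac{L+1}{9L}<\frac12.\qquad∎$$

### A.4 Putting Everything Together

Apply Lemma 2.1 to the formula of Lemma 2.2, in one of two settings:

| Setting | $P$ | $s$ | $K$ | $\delta$ |
|---|---|---|---|---|
| (a) | $100M$ | $M-1$ | $10M(L+1)$ | $1/100$ |
| (b) | $1$ | $0$ | $2(L+1)$ | $1/(8M)$ |

Put $\gamma=1/(4|X|)$ and $\eta=\varepsilon/c_1$. In both settings $\varepsilon\le1/L$, so $\eta\in[\varepsilon^2,\frac12]$ for large $L$. In setting (b) we also have $\varepsilon\ge1/(10L)$. The construction takes time $L^{O(1)}$, and there is an absolute constant $c>0$ with $(|H|/\gamma)^c\le\sqrt L$.

With $\delta'=1/(100M)$, both settings have $\sigma+\delta'\le\delta$. The probability (2) is at least $\sigma+\frac{0.99}{2M}-\frac1{10M}$ in (a), and equals $\frac1{4M}$ in (b). Both values are at least $\delta+\frac1{8M}$. Since $\eta+\varepsilon\le1$, we obtain:

- If $\varphi$ is true, then $\overline m(\varepsilon,\delta)\le\mathrm{poly}(n,\log L)$.
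- If $\varphi$ is false, then on the sampled $\mathcal D$ every learner making $L$ queries has error above $(1+\gamma)(\eta+\varepsilon)$ with probability at least $\delta+\frac1{8M}$. In particular, $m^*(\eta,\varepsilon,\delta)>L$.

**Testing a learner.** Suppose an efficient learner attains error $(1+\gamma)(\eta+\varepsilon)$ with $L$ queries and probability $1-\delta$ whenever $\varphi$ is true. Run it on $O(M^2)$ independent samples of $\mathcal D$, counting a run as a failure if it exceeds its error, query or time bound. We know $\mathcal D$, so we can compute its error exactly.

Accept if the fraction of failures is below $\delta+\frac1{16M}$. By Hoeffding's inequality, this decides $\varphi$ with bounded error in time $L^{O(1)}$.

*Proof of Theorem 1.1 and the lower bound in Theorem 1.3.* Use setting (a), with $L$ a sufficiently large constant power of $n$. True formulas give $m^*<\sqrt L$ and false formulas give $m^*>L$. The gap exceeds $|H|^c$, which proves PSPACE-hardness.

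For any fixed polynomial, a large enough power also gives $\mathrm{poly}(\overline m)\cdot(|H|/\gamma)^c\le L$ on true formulas. A learner with either of the excluded guarantees would therefore put QBF in BPP. ∎

For Remark 1, Merlin sends the circuit and Arthur runs the same test. Soundness holds because the lower bound for false formulas applies to every learner.

*Proof of Theorem 1.2.* Use setting (b). On true formulas, the first query bound is at most $\mathrm{poly}(n,\log L)\cdot(10L)^a$. This is below $L$ when $L$ is a large enough power of $n$, so the test puts QBF in BPP.

For the second statement, choose a rational $b>0$ such that QBF has no randomized algorithm with running time $2^{O(n^b)}$, and take $L=2^{\lceil n^b\rceil}$. The instances from true formulas have $\overline m\le\mathrm{polylog}(1/\varepsilon)$ and $|H|,1/\delta\le\mathrm{poly}(1/\varepsilon)$. If an efficient learner solved all but finitely many of them with $\frac1{10\varepsilon}\le L$ queries, the test would decide QBF in time $2^{O(n^b)}$. ∎

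## B Query Complexity Upper Bound

### B.1 Notation

Let $\tau=\eta+\varepsilon$ and $m=\max\{1,m^*(\eta,\varepsilon,\frac1{100})\}$. Describe $\mathcal D$ by its conditional probabilities $p(y\mid x)$. The error $\mathrm{err}_p(h)$ is affine in $p$, so $\mathcal P_g=\{p:\mathrm{err}_p(g)\le\eta\}$ is a polytope. Define
$$G(h,p)=\max\Big\{0,\ 1-\frac{\mathrm{err}_p(h)-\tau}{\gamma\tau}\Big\},\qquad d_x(p,\bar p)=1-\sum_y\sqrt{p(y\mid x)\,\bar p(y\mid x)}.$$
The gain $G$ is convex in $p$ and at most $2/\gamma$. It is at least one when $\mathrm{err}_p(h)\le\tau$, and it is positive only when $\mathrm{err}_p(h)<(1+\gamma)\tau$.

### B.2 Potential Decrease

**Lemma B.1.** *For every $\bar p$ there are distributions $q$ on $X$ and $\pi$ on $H$ such that, for all $p\in\bigcup_g\mathcal P_g$,*
$$\mathbb E_{h\sim\pi}G(h,p)+50m\,\mathbb E_{x\sim q}d_x(p,\bar p)\ge\tfrac34.$$

*Proof.* Truncate or pad the optimal learner so that it always makes exactly $m$ queries. Run it on $\bar p$. Let $q$ be its average query distribution and $\pi$ its output distribution.

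Fix $p$. Abort a run just before a query would make $\sum_t d_{x_t}(p,\bar p)$ exceed $1/50$. By Markov's inequality, a run on $\bar p$ aborts with probability at most $50m\,\mathbb E_qd_x(p,\bar p)$.

Fix the learner's coins, and consider the distributions of the possibly aborted transcript under $p$ and $\bar p$. By induction on the decision tree, their Hellinger affinity is at least the minimum over paths of $\prod_t(1-d_{x_t})$, which is at least $49/50$. Their total variation distance is therefore at most $\sqrt{1-(49/50)^2}<1/5$.

Under $p$, the run finishes with $\mathrm{err}_p(\hat h)>\tau$ with probability at most $1/100$. Hence
$$\Pr_{h\sim\pi}[\mathrm{err}_p(h)>\tau]\le\tfrac1{100}+\tfrac15+50m\,\mathbb E_qd_x(p,\bar p),$$
and the lemma follows. ∎

Fix a distribution $\lambda$ on $H$ and $0<\beta\le1/100$, and put $\zeta=\beta/20$. A *plan* consists of a query distribution $q$, an output distribution $\pi$, and a new distribution $\lambda'(\cdot\mid x,y)$ on $H$ for each observation. We require $q(x)\ge\zeta/|X|$ and $\lambda'(g\mid x,y)\ge\zeta/|H|$.

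The *value* of a plan is the maximum, over $g\in H$ and $p\in\mathcal P_g$, of
$$\mathbb E_{x\sim q,\ y\sim p(\cdot\mid x)}\sqrt{\frac{\lambda(g)}{\lambda'(g\mid x,y)}}\;-\;\beta\,\mathbb E_{h\sim\pi}G(h,p).\tag{7}$$

**Lemma B.2.** *A plan of minimum value, and its value, can be computed to additive accuracy $\beta/20$ in time polynomial in the input size, $1/\beta$ and $1/\gamma$. If $\beta\le1/(100m)$, the minimum is at most $1-0.65\beta$.*

*Proof.* Use the variables $q$, $\pi$ and $u(g,x,y)=q(x)\lambda'(g\mid x,y)$. The plans form a polytope. The first term of (7) is a nonnegative combination of the convex functions $q(x)^{3/2}u(g,x,y)^{-1/2}$, so (7) is convex in the plan.

The lower bounds on $q$ and $\lambda'$ make the values and gradients polynomially bounded. For a fixed plan and $g$, maximizing (7) over $p$ is a linear program, because $G$ is the maximum of two affine functions. The ellipsoid method gives the first claim.

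For the second claim, the minimax theorem lets us choose the plan after seeing a finitely supported distribution $\mu$ on pairs $(g,p)$. Let $p_g=\mathbb E_\mu[p\mid g]\in\mathcal P_g$ and $\bar p=\mathbb E_\mu p$. Take $q$ and $\pi$ from Lemma B.1, and let $\lambda'$ be the posterior
$$\lambda'(g\mid x,y)=\frac{\mu(g)\,p_g(y\mid x)}{\bar p(y\mid x)},$$
defined arbitrarily when the denominator is zero.

For each $x$, the expectation of the square root in (7) is
$$\sum_g\sqrt{\lambda(g)\mu(g)}\,\big(1-d_x(p_g,\bar p)\big)\le\sqrt{\mathbb E_\mu\big(1-d_x(p_g,\bar p)\big)^2}\le1-\tfrac12\mathbb E_\mu d_x(p_g,\bar p).\tag{8}$$
By Jensen's inequality, $\mathbb E_\mu G(h,p)\ge\mathbb E_\mu G(h,p_g)$. Since $\frac12\ge50m\beta$, Lemma B.1 bounds the expectation of (7) by $1-\frac34\beta$.

To meet the lower bounds required of a plan, mix $q$ and $\lambda'$ with weight $\zeta$ of the uniform distribution. By (8), mixing $q$ adds at most $\zeta$ to the first term and keeps it at most one. Mixing $\lambda'$ then multiplies it by at most $(1-\zeta)^{-1/2}\le1+\zeta$. The total increase is at most $\beta/10$. ∎

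### B.3 Putting Everything Together

> **Algorithm 1.**
>
> *Stage 1: Generate candidates.* Start with $\lambda_1$ uniform on $H$. In round $t=1,2,\dots$:
>
> 1. Try $\beta=\frac1{100},\frac1{200},\frac1{400},\dots$ until Lemma B.2, applied to $\lambda_t$, certifies a plan of value at most $1-\beta/2$. Call the result $\beta_t$ and $(q_t,\pi_t,\lambda'_t)$.
> 2. Query $x\sim q_t$, observe $y$, and set $\lambda_{t+1}=\lambda'_t(\cdot\mid x,y)$.
>
> Stop when $\sum_t\beta_t\ge4\ln(3|H|/\delta)$. Draw $k=\lceil\frac8\gamma\ln\frac3\delta\rceil$ candidates from $\bar\pi=\sum_t\beta_t\pi_t/\sum_t\beta_t$.
>
> *Stage 2: Select a candidate.* Make the first candidate the incumbent. For each later candidate, query $O(\gamma^{-2}\log(k/\delta))$ points from $\mathcal D_X$ conditioned on disagreement with the incumbent, skipping it if that region has mass zero. Replace the incumbent if the challenger is correct on at least a $\frac12+\frac\gamma{20}$ fraction. Return the final incumbent.

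*Proof of the upper bound in Theorem 1.3.* Lemma B.2 gives $\beta_t\ge1/(200m)$, so Stage 1 makes $O(m\log(|H|/\delta))$ queries. Stage 2 makes $O(\gamma^{-3}\log^2\frac1{\gamma\delta})$ queries. Both stages are efficient.

Let $p\in\mathcal P_{h^*}$ be the true distribution, and put $G_t=\mathbb E_{h\sim\pi_t}G(h,p)$. The bound on (7), together with $1+z\le e^z$, shows that
$$\lambda_t(h^*)^{-1/2}\exp\Big(\sum_{i<t}\beta_i\big(\tfrac12-G_i\big)\Big)$$
is a nonnegative supermartingale. It starts at $\sqrt{|H|}$, and its first factor is always at least one. By optional stopping and Markov's inequality, with probability at least $1-\delta/3$ Stage 1 ends with
$$\sum_t\beta_t\big(\tfrac12-G_t\big)\le\ln\frac{3|H|}\delta\le\frac14\sum_t\beta_t.$$

In that case $\mathbb E_{h\sim\bar\pi}G(h,p)\ge1/4$, so each candidate has positive gain with probability at least $\gamma/8$. Except with a further probability $\delta/3$, some candidate has error below $(1+\gamma)\tau$.

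With probability at least $1-\delta/3$, every estimate in Stage 2 is accurate to within $\gamma/20$. Then a replacement never increases the incumbent's error. A rejected challenger is correct with probability at most $\frac12+\frac\gamma{10}$ on the disagreement region, and the two hypotheses have equal error elsewhere. The incumbent's error is therefore at most
$$\frac{1+\gamma/5}{1-\gamma/5}\le1+\gamma$$
times the challenger's.

With probability at least $1-\delta$, the output thus has error at most $(1+\gamma)^2\tau$. Running the algorithm with $\gamma/3$ in place of $\gamma$ completes the proof. ∎
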